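# Depth of Reasoning in Bayesian Games With and Without a Common Prior

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian games without a common prior are widely held to be harder to play, because agents must work through long chains of beliefs about beliefs. We make this precise and show that the increase can be exponential. We ask how many orders of belief an agent must examine so that every type has expected regret at most $\varepsilon$, in a finite game with $N$ types and payoffs in $[0,1]$. The agents follow a rule that is fixed before the beliefs are known, and they may share a public coin. With a common prior, $O(\varepsilon^{-1}\log N)$ orders suffice in every game, and this is tight in the worst case for small $\varepsilon\ge N^{-1/2}$. Without a common prior, $\Omega(N^{1/25})$ orders can be necessary. We prove this at constant accuracy for three-agent games that grow with $N$, and at accuracy of order $1/\log N$ for one fixed game with two agents and two actions each. Finally, if there is a common prior and regret is measured ex ante, then for a fixed accuracy and number of agents a depth linear in mutual information suffices, however many types there are.

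**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Multiagent systems

**General Terms:** Economics, Theory

**Keywords:** Bayesian games, common prior, belief hierarchies, belief graphs, limited reasoning

## 1. INTRODUCTION

An agent who acts among other agents has to stop thinking at some point. Her best action depends on what the others believe, their actions depend on what they think she believes, and the regress has no natural end. A designer who builds such an agent must decide how much of it she will examine, and would like to know what is lost by ignoring the rest.

Consider a trader reading an earnings report. She may suspect that the report was dressed up. She may think that a rival has never entertained this possibility, or that he has, and takes her for the naive one. Each scenario is a different model of the game, and each contains an agent with further models in mind.

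Antos and Pfeffer [2, 3] describe such situations by a *belief graph*, whose nodes are models ("blocks") and whose arcs record who considers what possible. In [3] they use the reasoning patterns of [20] to trace the effects of a decision from one block into the next. Their motivation is that, once the common prior assumption (CPA) is dropped, nested beliefs make games much more expensive to solve. Two questions are left open. How far through the belief graph must an agent go in order to decide well? And does the CPA really change the answer? The second is not obvious, since games with a common prior also have infinite belief hierarchies.

In this paper we show that the CPA changes the worst-case answer exponentially. We consider finite games with $N$ types and payoffs in $[0,1]$. A *rule of depth $k$* chooses an action from the first $k$ orders of an agent's beliefs and a public coin. We ask that every type have expected regret at most $\varepsilon$.

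1. With a common prior, depth $O(\varepsilon^{-1}\log N)$ suffices in every game. It is enough that every arc of the belief graph has a reverse arc (Theorem 1). The bound is tight in the worst case for small $\varepsilon\ge N^{-1/2}$ (Theorem 3).
2. Without a common prior, depth $\Omega(N^{1/25})$ can be necessary. This holds at constant $\varepsilon$ for three-agent games that grow with $N$ (Theorem 4). It also holds at $\varepsilon=\Theta(1/\log N)$ for a single two-agent, two-action game in the block formalism (Theorem 5).
3. With a common prior, $n$ agents and *ex ante* regret, depth $O(1+n^2\Lambda/\varepsilon^2)$ suffices for any number of types. Here $\Lambda$ bounds the mutual information between each agent's type and everything else (Theorem 2).

We first define belief graphs and depth of reasoning. We then give the two rules and the lower bound under the CPA. Next, we build a graph in which long chains of influence cannot be cheaply interrupted, and turn it into games. We close with an interpretation of the bounds and some open questions.

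### Related Work

Beliefs of arbitrarily high order can determine rational behavior [21, 24]. Models of agents with finite depth are developed in [9, 14]. There the depth is given, whereas we ask how large it must be. Kajii and Morris [13] show that a common prior limits the ex ante effect of rare perturbations, and Oyama and Tercieux [19] show that such robustness largely disappears without one. Lipman [15] shows that finitely many orders of belief reveal essentially nothing about the CPA beyond common support. A support condition is also the hypothesis of our Theorem 1.

The closest results concern common priors. Gensbittel, Pęski and Renault [10] show that no fixed depth suffices for all zero-sum games. Their structures grow exponentially with the depth, so they already give a logarithmic lower bound at constant accuracy. Simon and Tomkowicz [23] give a game on a continuum of types with no measurable ex ante $\varepsilon$-equilibrium. From them we borrow the use of parity, and of hidden labels that discourage mixing. We know of no earlier result that separates the required depth with and without a common prior.

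Our hard graph builds on the directed multicut construction of Chuzhoy and Khanna [7] (see [5] for recent work on that problem) and on Hesse's use of directions in convex position [11]. We need a version in which every arc has unit length and may be deleted, so we give a complete construction. Other techniques are credited where they appear.

## 2. BAYESIAN GAMES AND BELIEF GRAPHS

A **base game** has $n\ge2$ agents, finite action sets $A_i$, a finite set $\Theta$ of models, and payoffs $u_i:\Theta\times\prod_jA_j\to[0,1]$. If the models are influence diagrams, an action is a pure policy.

A **belief structure** gives each agent a finite set $T_i$ of types, and each $t\in T_i$ a belief $\beta_t$ over $\Theta\times\prod_{j\ne i}T_j$. The sets $T_i$ are disjoint. A **common prior** is a distribution $P$ on $\Theta\times\prod_jT_j$ under which every type has positive probability and $\beta_t=P(\cdot\mid t)$.

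We call a two-agent structure a **block structure** if every type is certain of the model. To write it in the formalism of [2, 3], give each type its own block and give the other agent arbitrary beliefs there. No original type considers the added types possible.

The **belief graph** has an arc $t\to t'$ if $\beta_t$ gives positive probability to a profile containing $t'$. We write $d$ for directed distance. A structure is **reciprocal** if $t\to t'$ implies $t'\to t$. Every structure with a common prior is reciprocal. So is every structure derived from different priors with the same support.

The **hierarchy of order $k$** of $t\in T_i$ is defined as usual [16]. We put $h^0(t)=i$, and let $h^{k+1}(t)$ consist of $h^k(t)$ together with the law of $(\theta,(h^k(t_j))_{j\ne i})$ under $\beta_t$. Two facts follow by induction.

- **(F1)** $h^k(t)$ depends only on the beliefs of types within distance $k-1$ of $t$.
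- **(F2)** $h^{r+s}(t)$ determines the set $\{h^s(t'):d(t,t')\le r\}$.

## 3. DEPTH OF REASONING

A **rule of depth $k$** for a base game consists of a random variable $\omega$, the **coin**, and maps $\sigma_\omega$ from hierarchies of order $k$ to mixed actions. The coin is public, and is independent of the model and the types. Type $t$ plays $\sigma_\omega(h^k(t))$. A rule may depend on the base game and on parameters such as $N$ and $\varepsilon$, but not on the belief structure. We place no limit on computation.

Given $\omega$, the **regret** of $t$ is what she would gain, under $\beta_t$, by switching to a best response. A rule **solves** a structure **within $\varepsilon$** if each type's regret has expectation at most $\varepsilon$ over the coin. An agent's **ex ante regret** averages this expectation over her types, using her prior.

An example explains the coin. Arrange the types of two agents alternately on a path. The leftmost type has a dominant action, either 0 or 1. The others want to match their opponent, and each interior type puts probability $0.9$ on her left neighbor. This structure has a common prior. Without a coin, small regret forces everyone to copy the leftmost type, which takes depth about $N$, as in the email game [21]. With a coin, the agents can cut the chain at sparse random places, and each type is rarely next to a cut. Our question is whether something similar can be done in every belief graph.

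Linear depth is always enough, by a consistent selection of equilibria as in [25].

**Proposition 1:** *Every base game has a rule of depth $2N$ that gives zero regret in all structures with at most $N$ types.*

PROOF: The partition of types by $h^s$ refines until it stabilizes, which happens by order $N-1$. By (F2), $h^{2N}(t)$ therefore determines the structure reachable from $t$, with types of equal hierarchies merged. Choose equilibria for these merged structures by induction on their size. Types that cannot reach $t$ generate smaller structures, and keep the actions chosen there. The remaining types all generate the same structure, and we assign them a Nash equilibrium of the residual finite game. $\square$

## 4. REASONING WITH A COMMON PRIOR

Types have no names, so an agent can identify another type only by a truncated hierarchy. Our first rule combines the random clustering of Miller, Peng and Xu [17] with Hopcroft's halving argument [12], which lets truncated hierarchies serve as names.

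**Theorem 1:** *For every base game, $N\ge2$ and $0<\varepsilon\le1$, there is a rule of depth $O(\varepsilon^{-1}\log N)$ under which, in every reciprocal structure with at most $N$ types, each type has zero regret with probability at least $1-\varepsilon$. The implied constant is absolute.*

PROOF: If $\varepsilon<1/N$, use Proposition 1. Otherwise put
$$\lambda=\varepsilon/6,\qquad R=\lceil\lambda^{-1}\ln(3N/\varepsilon)\rceil,\qquad S=\lceil3\varepsilon^{-1}\log_2N\rceil .$$
Call a hierarchy of order $R+S$ a *center*. The coin consists of an independent exponential variable $\delta_z$ of rate $\lambda$ for each center $z$, and an independent uniform $s\in\{0,\dots,S-1\}$. Only finitely many of these variables matter in any one structure.

Each pair $(z,s)$ defines a finite game. Let $W_z$ be the set of order-$S$ hierarchies within distance $R$ of a type with hierarchy $z$. By (F2), it depends only on $z$. The players are the order-$s$ truncations $x$ of members of $W_z$. Player $x$ holds the belief recorded in $x^+$, an extension of $x$ to order $s+1$ that has the most extensions in $W_z$. Hierarchies that occur in these beliefs but are not players take a default action. Fix a Nash equilibrium $e_{z,s}$ of this game.

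Let $d(t,z)$ be the distance from $t$ to the nearest type with hierarchy $z$. Among centers with $d(t,z)\le R$, type $t$ selects the one, $z(t)$, with the highest score $\delta_z-d(t,z)$. She then plays $e_{z(t),s}(h^s(t))$. By (F2), this takes depth $2R+S$. By reciprocity, $h^S(t)\in W_{z(t)}$, so the action is defined.

The action is an exact best response if (a) all neighbors of $t$ select $z(t)$, and (b) $h^{s+1}(t)=h^s(t)^+$.

For (a), with probability at least $1-Ne^{-\lambda R}\ge1-\varepsilon/3$, every center occurring in the structure has $\delta_z<R$. A type's own center has nonnegative score, so the restriction $d(t,z)\le R$ is then immaterial for all types. Next, $\Pr(\delta_z>a+2)\ge e^{-2\lambda}\Pr(\delta_z>a)$ for all $a$. Conditioning on the other scores and summing over $z$, the highest unrestricted score at $t$ leads by more than 2 with probability at least $e^{-2\lambda}\ge1-\varepsilon/3$. By reciprocity, each score changes by at most 1 between neighbors. Hence (a) fails with probability at most $2\varepsilon/3$.

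For (b), fix the $\delta_z$ and count the members of $W_{z(t)}$ that extend $h^s(t)$. As $s$ grows, this count starts at no more than $N$, never increases, and stays positive. It at least halves whenever (b) fails. So (b) fails for at most $\log_2N$ values of $s$, which have total probability at most $\varepsilon/3$. $\square$

Theorem 1 uses only the supports of beliefs. A common prior gives more. Write $W=(\theta,X_1,\dots,X_n)$ for a *world* drawn from the prior, and $\mathrm I$ for mutual information in nats. The **dependence** of the prior is $\max_i\mathrm I(X_i;\theta,X_{-i})$. It is at most the entropy of the prior, and at most $\ln N$.

**Theorem 2:** *For every base game and all $\Lambda,\varepsilon>0$, there is a rule of depth $3\lceil41n^2\Lambda/\varepsilon^2\rceil+2$ that gives each agent ex ante regret at most $\varepsilon$ under every finite common prior of dependence at most $\Lambda$.*

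PROOF: Let $S=\lceil41n^2\Lambda/\varepsilon^2\rceil$ and $\gamma=\sqrt{\Lambda/(2S)}$. The coin includes independent uniform $s\in\{1,\dots,S\}$ and $\ell\in\{0,\dots,S-1\}$. We write TV for total variation distance.

*Most orders add little.* Fix agent $i$. Let $x^s=h^s(X_i)$, $Y^s=(\theta,(h^s(X_j))_{j\ne i})$ and $a_i=\mathrm I(X_i;Y^s\mid x^s)$. Since $x^s$ records the law of $Y^{s-1}$ given $X_i$,
$$\mathrm I(x^s;Y^s)\ge \mathrm I(x^s;Y^{s-1})=\mathrm I(X_i;Y^{s-1}).$$
Thus $a_i\le \mathrm I(X_i;Y^s)-\mathrm I(X_i;Y^{s-1})$, and telescoping gives $\mathbb E_sa_i\le\Lambda/S$.

*Iterated beliefs nearly agree.* We use an entropy argument for random walks, as in [4]. An *$i$-step* from a world keeps $X_i$ and redraws the rest from $\beta_{X_i}$. It is reversible with respect to the prior. From $W$, take $\ell$ steps by independent uniformly chosen agents, and then a 1-step. Let $V_\ell$ be the order-$(2S+1)$ hierarchy of agent 2 in the final world.

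Put $J_\ell=\mathrm I(W;V_\ell)$ and $b_i=\mathrm I(W;V_\ell\mid X_i)$. We have $J_0\le \mathrm I(X_1;X_2)\le\Lambda$. Conditioning on the agent who takes the first step gives
$$J_{\ell+1}\le\frac1n\sum_i\mathrm I(X_i;V_\ell)=J_\ell-\frac1n\sum_ib_i .$$
Hence $\mathbb E_\ell\sum_ib_i\le n\Lambda/S$.

*The rule.* Let $Q_z$ be the law of $(\theta,(h^s(X_j))_j)$ given $V_\ell=z$. By reversibility, it is obtained by starting at a type of agent 2 with hierarchy $z$, drawing a world from her belief, and taking a 1-step and then $\ell$ random steps. Each draw uses up one order of belief, so $Q_z$ is determined by $(z,s,\ell)$ alone. Fix a Bayes-Nash equilibrium $e_z$ of the game with prior $Q_z$, with default actions for hierarchies outside its support.

The coin also contains an independent unit exponential $E_z$ for each $z$. The *pick* from a distribution $\mu$ is the $z$ that minimizes $E_z/\mu(z)$, and it has law $\mu$ (see [1]). Two distributions $\mu,\nu$ both pick $z$ with probability at least $\min(\mu(z),\nu(z))/\sum_y\max(\mu(y),\nu(y))$. Their picks therefore differ with probability at most $2\,\mathrm{TV}(\mu,\nu)$.

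Agent $i$ takes the pick $Z_i$ from the law of $V_\ell$ given $X_i$, and plays $e_{Z_i}(x^s)$. This requires depth $(2S+1)+(S+1)$.

*Regret.* Let $Z$ be the pick from the law of $V_\ell$ given $W$. Then $(W,Z)$ is distributed as $(W,V_\ell)$. By Pinsker's inequality, the probability $q$ that some $Z_j$ differs from $Z$ is at most $2\,\mathbb E\sum_j\sqrt{b_j/2}\le2n\gamma$.

Let $\rho(z,x,\pi)\in[0,1]$ be the regret of $e_z(x)$ when the others follow $e_z$ and $Y^s$ has law $\pi$. It is 2-Lipschitz in $\pi$. Take $\pi$ to be the law of $Y^s$ given $X_i$. Replacing the others' picks by $Z_i$ changes expected regret by at most $2q$, and then replacing $Z_i$ by $Z$ changes it by at most $q$. So the ex ante regret is at most $3q+\mathbb E\rho(Z,x^s,\pi)$.

Let $\pi'$ be the law of $Y^s$ given $(x^s,Z)$. By the choice of $e_z$, we have $\rho(Z,x^s,\pi')=0$. The chain rule gives $\mathrm I(Y^s;Z\mid x^s)\le a_i+b_i$. Comparing both $\pi$ and $\pi'$ with the law of $Y^s$ given $x^s$, we get
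$$\mathbb E\,\mathrm{TV}(\pi,\pi')\le\mathbb E\sqrt{a_i/2}+\mathbb E\sqrt{(a_i+b_i)/2}\le(n+1)\gamma .$$
The regret is thus at most $6n\gamma+2(n+1)\gamma\le9n\gamma\le\varepsilon$. $\square$

We next show that Theorem 1 is tight. Since the dependence is at most $\ln N$, it follows that the linear growth in $\Lambda$ in Theorem 2 is also necessary at small fixed $\varepsilon$.

**Theorem 3:** *There is $c>0$ such that, for all large $N$ and $N^{-1/2}\le\varepsilon\le c$, some two-agent constant-sum base game has the following property. Any rule that gives both agents ex ante regret at most $\varepsilon$, under every common prior with at most $N$ types, has depth at least $c\,\varepsilon^{-1}\log N$.*

PROOF: There is a constant $\chi\in(0,1]$ such that, for every large even $m$, some 3-regular graph on $m$ vertices has at least $\chi|U|(m-|U|)/m$ edges leaving each vertex set $U$ [6]. Let $L=\lfloor\chi/(65\varepsilon)\rfloor$, and let $m$ be the largest even number at most $N/(4L)$. Then $m=\Omega(\sqrt N)$. Regard the vertices as distinct elements of a finite field.

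Replace each edge by a path of $2L$ edges, and attach a pendant edge to each original vertex. The result is bipartite, with at most $4mL$ vertices and at most $4mL$ edges. Its vertices are the types, and agent 1 owns the side containing the original vertices. The prior is uniform on edges. The two edges at each path vertex of agent 2 carry the models $+$ and $-$. The pendant edge at $v$ carries a model $(v,y_v)$, where $y_v$ is a field element.

Agent 1 names a polynomial $g$ of degree less than $m/2$, and agent 2 names a set $f$ of such polynomials. The *loss* is $\pm\mathbf 1[g\in f]$ in model $\pm$, and $\mathbf 1[g(v)\ne y]$ in model $(v,y)$. Agents 1 and 2 receive $(1-\text{loss})/2$ and $(1+\text{loss})/2$.

Draw $g_0$ uniformly and set $y_v=g_0(v)+b\,v^{m/2}$, where $b\in\{0,1\}$. If $b=0$, agent 1 secures expected loss 0 by always naming $g_0$.

Suppose $b=1$, and let $x_v$ be agent 1's mixed action at $v$. Let $\Delta$ be the sum of $\mathrm{TV}(x_u,x_v)$ over the original edges. By the triangle inequality, agent 2 can make the losses on path edges sum to at least $\Delta$. Total variation distances form a nonnegative combination of cut metrics, so expansion gives a vertex $u$ with $\sum_v\mathrm{TV}(x_u,x_v)\le2\Delta/\chi$. Every available polynomial misses at least $m/2$ labels. Hence the pendant losses, which are nonnegative, sum to at least $m/2-2\Delta/\chi$. The total is at least $\chi m/4$, and so agent 2 can obtain expected loss at least $\chi/(16L)$.

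The rule's expected loss is therefore at most $2\varepsilon$ if $b=0$, and at least $\chi/(16L)-2\varepsilon>2\varepsilon$ if $b=1$. But at depth $k$, the loss on any one edge depends on $O(2^{k/(2L)})$ labels, and any $m/2$ labels are jointly uniform for either $b$. Hence $k=\Omega(L\log m)$. $\square$

## 5. LONG CHAINS ACROSS BLOCKS

Theorem 1 works because a symmetric graph can be cut cheaply into pieces of small diameter. We now build a directed graph $G$ in which every cheap cut leaves a path between two distant vertices.

Let $p$ be a large prime, and let $M=2^m$ satisfy $p^2\le M<2p^2$. In this section, $i\in\{0,\dots,p-1\}$ denotes a **direction**, with vector $\mathbf g_i=(1,i,i^2)\in\mathbb Z^3$. Let $B_0$ be the integer box $[0,M)\times[0,Mp)\times[0,Mp^2)$, and let $B$ be the box $[0,2M)\times[0,2Mp)\times[0,2Mp^2)$.

A vertex of $G$ consists of a **cell** $(\kappa,y_1,y_2)\in\{1,2\}\times B^2$ and a **state** $(a_1,a_2,a_3)\in\mathbb F_p^3$. We call $\kappa$ its side. A **move** $(r,i,s)$ has a jump $1\le r<M$, a direction $i$, and $s\in\mathbb F_p$. It adds $r\mathbf g_i$ to $y_\kappa$, adds $s$ to $a_\kappa$, adds $is+1$ to $a_3$, and switches the side. It gives an arc if $y_\kappa$ stays in $B$. The graph is acyclic, and has $O(M^7p^{11})=O(p^{25})$ vertices and arcs.

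A **track** is a choice of $y_1,y_2\in B_0$ and directions $i_1,i_2$. It determines the following objects.

- For $0\le j<M$, **station** $j$ is the cell $(1,\,y_1+j\mathbf g_{i_1},\,y_2+j\mathbf g_{i_2})$.
- A **link** is a pair $j<j'$. Its **midpoint** is the cell $(2,\,y_1+j'\mathbf g_{i_1},\,y_2+j\mathbf g_{i_2})$.
- The **level** of a vertex is $a_3-i_1a_1-i_2a_2\in\mathbb F_p$. A move from side $\kappa$ in direction $i_\kappa$ raises it by one.
- A **plane** is the set of vertices of one level in a station or midpoint. It has coordinates $(a_1,a_2)$.
- The **targets** are the station vertices of level 0, and the **origins** are those of level 1.

**Lemma 1:** *On any track, a path from an origin to a target has length at least $p-1$. A path of positive length from a target to a target has length at least $p$.*

PROOF: On a path from station $j$ to station $j'$, the moves from side $\kappa$ satisfy $\sum r\mathbf g_i=(j'-j)\mathbf g_{i_\kappa}$. Combining the three coordinates gives $\sum r(i-i_\kappa)^2=0$, so all these moves have direction $i_\kappa$. Every arc of the path therefore raises the level by one, modulo $p$. $\square$

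To draw a **random link**, choose one of the $m$ bit positions uniformly. Give $j$ and $j'$ the same uniform higher bits, the bits 0 and 1 respectively at that position, and independent uniform lower bits. A **random move** has $r=j'-j$ for a random link, with $i$ and $s$ uniform. For a set $F$ of arcs, the **weight** $\mathrm{wt}(F)$ is the probability that a random move from a uniform vertex gives an arc of $F$.

A link $(j,j')$ of a track has $2p$ **slices**, one for each plane of station $j$ or of the midpoint. The slice consists of the $p^3$ arcs that leave the plane with jump $j'-j$ and the track's direction for that side. The link is **dirty** for $F$ if more than a fraction $2^{-18}$ of some slice lies in $F$. The track is **clear** of $F$ if a random link is dirty with probability at most $1/100$.

One could stop a single track cheaply by cutting one of its levels. The next lemma shows that this cannot be done for most tracks at once. It uses Córdoba's Kakeya argument, in the finite-field form of [18].

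**Lemma 2:** *There is an absolute constant $C_0$ such that, for every $F$, a uniform track fails to be clear of $F$ with probability at most $C_0\sqrt{\mathrm{wt}(F)}$.*

PROOF: Fix a cell on side 1, a jump $r$ and a direction $i_1$. For $(a_2,b)\in\mathbb F_p^2$, let $\phi(a_2,b)$ be the fraction of pairs $(a_1,s)$ for which the move $(r,i_1,s)$ from state $(a_1,a_2,b+i_1a_1)$ gives an arc of $F$. For a track with second direction $i_2$, the fraction of a slice that lies in $F$ is the mean of $\phi$ on a line of slope $i_2$.

For each slope, choose a line with the largest mean, and let $\psi$ count the chosen lines through each point. Any two of these lines meet once, so $\sum\psi^2\le2p^2$. Let $\bar\phi$ be the overall mean of $\phi$. By Cauchy-Schwarz, the largest mean, averaged over $i_2$, is
$$p^{-2}\sum\phi\psi\le(2\bar\phi)^{1/2}.$$
For a uniform cell on side 1, with $(r,i_1)$ as in a random move, $\mathbb E\bar\phi\le2\,\mathrm{wt}(F)$. The displayed quantity then has expectation at most $2\sqrt{\mathrm{wt}(F)}$.

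Now take a uniform track and a random link. Given the directions and the link, station $j$ is uniform on a fraction $1/64$ of the cells on side 1. So the largest fraction in $F$ among its slices has expectation at most $128\sqrt{\mathrm{wt}(F)}$. The same holds for the midpoint, with the two indices exchanged. Two applications of Markov's inequality give the claim, with $C_0=100\cdot2^{18}\cdot256$. $\square$

The next lemma is a depth-robustness statement of the kind studied in [22].

**Lemma 3:** *If a set of links has probability at least $49/50$, it contains the consecutive links of some chain $j_1<\dots<j_p$.*

PROOF: Let $f(j)$ be the largest number of stations in a chain of such links ending at $j$. Every link $(j,j')$ in the set has $f(j)<f(j')$. Condition a random link on its bit position and higher bits. Then $f(j)$ and $f(j')$ are independent, with laws $P_0$ and $P_1$. Put $o=\sum_y\min(P_0(y),P_1(y))$. The conditional probability that $f(j)\ge f(j')$ is at least $o^2/2$. Hence $\mathbb Eo\le1/5$.

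Let $J$ be a uniform station. A bit of $J$ can be guessed from $f(J)$ and the higher bits with error probability $o/2$, which averages at most $1/10$. By Fano's inequality and concavity, $H(J\mid f(J))\le mH_2(1/10)<m/2$ bits, where $H_2$ is binary entropy. So $f$ takes more than $\sqrt M\ge p$ values. $\square$

Finally, call a vertex set $K$ **spread** on a track if, in each plane, it contains at least $1/8$ of every rectangle $R\times C$ with $|R|,|C|\ge p/64$.

**Lemma 4:** *Suppose a track is clear of both $F$ and $F'$, and $K$ is spread on it. Let $D$ contain all targets, and every vertex of $K$ that has an arc outside $F\cup F'$ into $D$. Then $D$ contains an origin.*

PROOF: Call the arcs of $F\cup F'$ *cut*. Take a link $(j,j')$ that is dirty for neither set, so that each of its slices has at most $2^{-17}p^3$ cut arcs. Let $\Pi_0,\Pi_1,\Pi_2$ be planes of consecutive levels in station $j$, the midpoint and station $j'$. Each vertex of $\Pi_0$ has arcs to all vertices of $\Pi_1$ with the same $a_2$. Each vertex of $\Pi_1$ has arcs to all vertices of $\Pi_2$ with the same $a_1$. We claim that
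$$|D\cap\Pi_2|\ge p^2/32\quad\Longrightarrow\quad|D\cap\Pi_0|\ge p^2/32 .$$

Let $R$ be the set of values of $a_1$ taken by at least $p/64$ members of $D\cap\Pi_2$. Then $|R|\ge p/64$. A vertex of $(K\cap\Pi_1)\setminus D$ with $a_1\in R$ has at least $p/64$ cut arcs in its slice. So there are at most $p^2/2048$ such vertices.

Let $C$ be the set of values of $a_2$ taken by fewer than $p/1024$ members of $D\cap\Pi_1$. Suppose $|C|\ge p/2$. Then the rectangle $R\times C$ in $\Pi_1$ holds at least $p|C|/512$ members of $K$, and fewer than $p|C|/1024$ members of $D$. This leaves more than $p^2/2048$ members of $K\setminus D$, which is impossible. So $|C|<p/2$.

It follows that at least $p^2/16$ members of $K\cap\Pi_0$ have $a_2\notin C$. Any of them outside $D$ has at least $p/1024$ cut arcs in its slice, so at most $p^2/128$ are outside $D$. This proves the claim.

By Lemma 3, there is a chain of $p$ stations whose links are dirty for neither set. Start at the level-0 plane of its last station, and apply the claim $(p-1)/2$ times. We reach a station plane of level $-(p-1)\equiv1$ that meets $D$. $\square$

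## 6. REASONING WITHOUT A COMMON PRIOR

We now turn $G$ into games. In both constructions the belief graph is fixed, and may be known to the rule. Only the models attached to it vary. The main difficulty is that a type who mixes may leave her observers indifferent, which would interrupt a chain at no cost.

**Theorem 4:** *There is $c>0$ such that, for all large $N$, some three-agent base game has the following property. Any rule that solves all structures with at most $N$ types within $c$ has depth at least $cN^{1/25}$.*

PROOF: Let $G$ have $V$ vertices. Rank them from 1 to $V$ so that arcs lead to lower ranks, and give $v$ the budget $b_v=(5V)^{\mathrm{rank}(v)}$. Each vertex has a *secret* $\xi_v$ in a set $\Xi$ of size $8V^2(5V)^V$.

A vertex on side $\kappa$ is a type of agent $\kappa$, and each arc is a type of agent 3. Agents 1 and 2 choose subsets of $\Xi$. When $v$ chooses $A$, her *list* $L_v$ is $A\cup\{\xi_v\}$ if $|A|<b_v$, and $\{\xi_v\}$ otherwise. Agent 3 either names some $z\in\Xi$ or passes.

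There is a model for each arc $e=(v,w)$ and each value of $(\xi_v,\xi_w)$. In it, the *penalty* is
$$\big(\mathbf 1[z\in L_w]-\tfrac14\big)\,\mathbf 1[z\notin L_v],$$
or 0 if agent 3 passes. Agent 3 receives $(1+\text{penalty})/2$, the owner of $v$ receives $(1-\text{penalty})/2$, and the remaining agent receives 0. There is also a null model with zero payoffs. Each agent has a dummy type, who is certain of the null model and of the other dummies.

Type $e=(v,w)$ is certain of its model and of the opponents $v,w$. The belief of $v$ is generated by a random move. If the move gives an arc $e=(v,w)$, the model is that of $e$ and the opponents are $w$ and $e$. Otherwise, the model is null and the opponents are dummies.

There are $O(p^{25})$ types, so by Bertrand's postulate we may take $p=\Omega(N^{1/25})$. Suppose a rule of depth $k\le p-2$ solves all these structures within $\varepsilon$. Draw the secrets independently and uniformly.

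Given the secrets and the coin, let $x_v(z)$ be the probability that $z\in L_v$, and let $\pi_e$ be the expected penalty on $e=(v,w)$. The most that type $e$ can make it is
$$g_e=\max\Big\{0,\ \max_z\big(x_w(z)-\tfrac14\big)\big(1-x_v(z)\big)\Big\},$$
so her regret is $(g_e-\pi_e)/2$.

Type $v$ could list every $z$ that has $x_w(z)>1/4$ for some out-neighbor $w$. There are at most $4V\cdot b_v/(5V)<b_v$ such elements, and this choice makes every expected penalty nonpositive. Her regret is therefore at least $\frac12\sum_eq_e\pi_e$, where the sum is over her arcs and $q_e$ is the probability of the corresponding move. Together, the two bounds give $\mathbb E\sum_eq_eg_e\le4\varepsilon$ at every vertex.

Let $F=\{e:g_e>1/8\}$. Then $\mathbb E\,\mathrm{wt}(F)\le32\varepsilon$, so $\mathrm{wt}(F)\le64\varepsilon$ with probability at least $1/2$. If $\varepsilon$ is a small enough constant, Lemma 2 then gives a track that is clear of $F$. Apply Lemma 4 with $F'=F$, with $K$ the set of all vertices, and with $D$ the set of vertices that reach a target while avoiding $F$. We obtain such a path from an origin $v$ to a target $w$.

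On an arc $(u,u')\notin F$, the inequality $x_{u'}(z)\ge1/2$ implies $x_u(z)\ge1/2$. Since $x_w(\xi_w)=1$, we get $x_v(\xi_w)\ge1/2$. So, by Lemma 1, with probability at least $1/2$ this inequality holds for some pair $(v,w)$ at distance at least $p-1$ in $G$.

But by (F1), $x_v$ depends only on the coin and on secrets within distance $k$ of $v$. For a fixed pair at distance at least $p-1$, it is thus independent of $\xi_w$, and $\Pr(x_v(\xi_w)\ge1/2)\le2b_v/|\Xi|$. Summing over all pairs gives at most $1/4$, a contradiction. $\square$

These games have very large action sets. At a slightly finer accuracy, one small game suffices. It simulates Boolean gates, in the manner of [8].

Let $\Gamma^*$ have two agents with actions $\{0,1\}$, and ten models, each of which treats the two agents alike. Here $\tau\in\{0.70,0.72,0.74,0.76\}$.

- In $\mathrm{CONST}_b$, for $b\in\{0,1\}$, action $b$ pays 1 and the other action pays 0.
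- In $\mathrm{AND}_\tau$, action 1 pays the value of the opponent's action, and action 0 pays $\tau$.
- In $\mathrm{NAND}_\tau$, these two payoffs are exchanged.

An acyclic circuit becomes a block structure as follows. Its gates and constants are types of agent 1. Each wire is a type of agent 2, namely an AND gate with two equal inputs. A gate is certain of its model, and believes its two inputs equally likely. Constants believe in a dummy constant of the other agent.

A type's **bit** is her more likely action, with ties resolved as 0. She **errs** if her bit differs from her constant, or from her gate's function of the bits of her inputs.

**Lemma 5:** *Fix the wiring. Draw the thresholds $\tau$ uniformly and independently of each other and of the constants. If a rule solves every resulting structure within $\varepsilon$, then each type errs with probability at most $4100\varepsilon$.*

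PROOF: Call a type *firm* if she plays some action with probability at least $0.9$. Let $\varphi$ be the largest probability, over all types, of not being firm. A constant is firm and correct except with probability at most $10\varepsilon$.

For a gate, let $q$ be the probability she assigns to the opponent's action 1. If $|q-\tau|\ge0.01$ and she is not firm, her regret is at least $0.001$. If both inputs are firm, then $q\ge0.9$ or $q\le0.55$. So $|q-\tau|<0.01$ requires an input that is not firm, and it holds for at most one of the four thresholds. Her inputs cannot reach her in the belief graph, so their play is independent of $\tau$. Hence $\varphi\le1000\varepsilon+2\varphi/4$, that is, $\varphi\le2000\varepsilon$.

A gate that errs either has an input that is not firm, or has regret at least $0.14/2$. The total probability is at most $4000\varepsilon+15\varepsilon$. $\square$

**Theorem 5:** *There is $c>0$ such that, for all large $N$, any rule for $\Gamma^*$ that solves all block structures with at most $N$ types within $c/\log N$ has depth at least $cN^{1/25}$.*

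PROOF: Give each vertex $v$ of $G$ a circuit whose output bit $x_v$ is meant to equal
$$\bigoplus_{e=(v,w)}\alpha_e\,(x_w\oplus\gamma_e),$$
where $\alpha_e$ and $\gamma_e$ are constants. The circuit has one leaf unit for each arc, and a balanced tree of XOR units above the leaves. Each unit consists of $O(1)$ types. A vertex without arcs outputs the constant 0. There are $O(p^{25})$ types, so again $p=\Omega(N^{1/25})$.

Let $\xi_v$ collect the bits $\alpha_e,\gamma_e$ and the thresholds in the circuit of $v$. Draw all of these independently and uniformly. Suppose a rule of depth $k\le p-2$ solves every resulting structure within $\varepsilon=c/\log N$.

*The cut.* The *branch* of $e=(v,w)$ consists of its leaf unit and the $O(\log p)$ units above it. Let $\mathrm{err}(e)$ be the conditional probability that some type in the branch errs, given the coin and all $\xi_u$ with $u\ne v$. By (F1), it depends only on the coin and the data of proper descendants of $v$. Put $F(\omega,\xi)=\{e:\mathrm{err}(e)>1/8\}$. Lemma 5 gives $\mathbb E\,\mathrm{wt}(F)=O(\varepsilon\log p)=O(c)$.

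*A second structure.* Draw an independent uniform track. Obtain $\xi'$ from $\xi$ by flipping $\gamma_e$ on every arc that ends at a target, and let $F'=F(\omega,\xi')$. Given the track, $\xi'$ has the same law as $\xi$. So each of $F$ and $F'$ is independent of the track, and they have the same law. By Lemma 2, for small $c$ the track is clear of both with probability at least $1/2$.

Run the rule on both structures with the same coin. Let $D$ consist of the targets and of all vertices whose output bits differ between the two runs. By Lemma 1, every flipped constant belongs to a vertex at distance at least $p-2$ from every origin and every target. By (F1), the outputs of origins and targets are therefore unchanged. This has two consequences. First, $D$ contains no origin. Second, for every arc $e=(v,w)$ with $w\in D$, the bit $x_w\oplus\gamma_e$ differs between the runs.

*Differences spread.* Fix the coin and the track, and reveal the $\xi_v$ one at a time, descendants first. When the turn of $v$ comes, we already know whether it has an arc $e\notin F\cup F'$ into $D$. Suppose it does, and fix one such arc.

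With conditional probability at least $3/4$, no type in the branch of $e$ errs in either run. In that event, the two outputs of $v$ differ by $\alpha_e\oplus\zeta$, where $\zeta$ is the XOR of the differences in the bits that enter the branch from the side. The types that produce those bits cannot reach the constant $\alpha_e$. So $\zeta$ is independent of $\alpha_e$, and $\alpha_e\oplus\zeta$ is a uniform bit. Thus $v\in D$ with conditional probability at least $1/2-1/4=1/4$.

Using extra randomness, we can therefore place each vertex in a set $K$ with conditional probability exactly $1/4$, in such a way that a vertex with an arc outside $F\cup F'$ into $D$ enters $K$ only if it lies in $D$. The memberships in $K$ are then independent. There are at most $M^2p$ planes, each with at most $4^p$ rectangles. By Hoeffding's inequality, $K$ fails to be spread with probability at most
$$M^2p\cdot4^p\cdot\exp(-p^2/2^{17})=o(1).$$

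With positive probability, all the hypotheses of Lemma 4 now hold. Then $D$ contains an origin, a contradiction. $\square$

At this accuracy, Theorem 1 solves every reciprocal structure for $\Gamma^*$ with depth $O(\log^2N)$. The gap between $\log^2N$ and $N^{1/25}$ is therefore due to the beliefs alone, since the payoffs are the same on both sides.

## 7. DISAGREEMENT IN SOCIAL INTERACTIONS

The two examples in [3] illustrate two ways in which the CPA can fail. In the intelligence agency, members may disagree about how likely a colleague is to be a confederate. As long as they agree about which configurations are possible, the structure is reciprocal. Theorem 1 then gives the same depth bound as under a common prior, however large the disagreement.

In the forged weather forecast, Alice considers a type of Bob who has no idea that she could be a forger. This arc has no reverse. Theorems 4 and 5 show that many such arcs, suitably arranged, can make the depth polynomial.

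One might try to remove the difficulty by giving every possibility a tiny probability. If this is done uniformly, it inflates the number of types and reveals nothing. The next result uses this observation to show that Theorem 2 needs the priors to be *common*, and that full support is not enough.

**Corollary:** *There is $c'>0$ such that, for the games of Theorem 4 and every rule of depth below $c'N^{1/25}$, there are finite full-support priors $P_1,P_2,P_3$, each of entropy at most $\ln N+1$, under which some agent has ex ante regret above $c'$.*

PROOF: Take the disjoint union of the finitely many structures in the proof of Theorem 4. Mix each belief with weight $\delta$ of the uniform distribution on models and opposing type profiles. By induction on $k$, a type's new hierarchy of order $k$ is a function of her old one. The rule thus induces a rule of the same depth on the original structures, with regrets that differ by at most $2\delta$. Hence some type $t$ has expected regret above $c-2\delta$, where $c$ is the constant of Theorem 4.

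Let each agent's prior put weight $1-\delta$ on one of her types, choosing $t$ for its owner, and spread the rest uniformly over her types. Each original belief has at most $N$ points in its support. For small $\delta$, each prior therefore has entropy at most $\ln N+1$, and the owner of $t$ has ex ante regret above $c/2$. $\square$

Thus, for three agents at small constant accuracy, the depth needed is at most linear in the entropy of a common prior, but can be exponential in the entropy of differing priors.

## 8. CONCLUSION & FUTURE WORK

We have measured what the common prior assumption is worth to agents who can examine only finitely many orders of belief and who share a public coin. Over all finite games with $N$ types, at small constant accuracy, the worst-case depth is $\Theta(\log N)$ with a common prior. Without one, it lies between $\Omega(N^{1/25})$ and $2N$. The lower bounds assume nothing about computation. They apply to any heuristic that inspects a bounded neighborhood in the belief graph, including one built from reasoning patterns.

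Several questions remain. We have not tried to optimize the exponent $1/25$. We do not know whether a single fixed game requires polynomial depth at constant accuracy, since Theorem 4 lets the game grow and Theorem 5 lets the accuracy shrink. It would also be useful to know whether Theorem 2 holds without the coin, and whether its factor $\varepsilon^{-2}$ can be improved.
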